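\documentclass{scrartcl}
\usepackage{amsmath}
\usepackage{amsfonts}
\newcommand{\bbbr}{{\mathbb R}}
\newcommand{\Ord}{{\mathcal O}}
\newcommand{\Ost}{{\mathcal O}^*}
\newtheorem{defi}{Definition}[section]
\newtheorem{lemm}[defi]{Lemma}
\newtheorem{theo}[defi]{Theorem}
\newtheorem{coro}[defi]{Corollary}
\newtheorem{rema}[defi]{Remark}
\newenvironment{proof}[1][Proof]{\noindent \emph{#1.} }{\hfill \ %
    \vrule width 0.5em height 0.5em depth 0em\par\medskip}
\title{Condition-independent solvers for ${\mathcal H}$-matrix systems
  on surface and volume grids}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle
\begin{abstract}
\noindent
Direct solvers for hierarchical matrices (${\mathcal H}$-matrices) that
avoid truncation are exact only in exact arithmetic.
An $n\times n$ matrix with short entries can have a condition number
exponential in $n$, and then multiprecision elimination and rational
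arithmetic can both require at least of the order of $n^2$ bit operations.

We present two Monte Carlo algorithms whose accuracy and bit complexity
do not depend on the condition number.
They apply to every regular ${\mathcal H}$-matrix with integer data whose
partition satisfies a separator condition, as the standard partitions of
regular surface and volume grids do.
The first computes \emph{every component} of the solution with a small
relative error.
The second computes a data-sparse inverse with a small relative error in
the spectral norm.
If the local rank, the length of the input numbers and the number of
requested digits are polylogarithmic, both algorithms take
$\Ord(n^{1.69})$ bit operations on surfaces and $\Ord(n^{1.92})$ in
volumes, using fast matrix multiplication.
On surfaces, the inverse can then be applied in
$\Ord(n^{1+\epsilon})$ operations.
\end{abstract}

\section{Introduction}

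Hierarchical matrices \cite{HA99} store a dense matrix as a collection of
low-rank blocks, and their usual arithmetic \cite{GRHA02} keeps the ranks
small by truncation.
For the simplest block structure, B\"orm and G\"ordes \cite{BOGO14} have
shown that truncation can be avoided:
the Sherman-Morrison-Woodbury formula leads to a direct solver with
$\Ord(n\log^2 n)$ operations for the setup and $\Ord(n\log n)$ for each
right-hand side, see also \cite{AMDA13}.
They point out two restrictions.
The method does not cover the partitions needed for integral equations in
three dimensions, and it is exact only if rounding errors are ignored.

As long as we count arithmetic operations, general partitions can be
approached by passing to a larger sparse system \cite{HOGR12,AMDA14} and
applying nested dissection \cite{GE73,ALYU13}.
Rounding errors are a more serious obstacle.
Already the bidiagonal matrix with entries $1$ and $-2$ has a condition
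number of at least $2^{n-1}$.
Solvers whose working precision or iteration count grows with the
logarithm of the condition number, including the recent one in
\cite{KE26}, therefore have at least quadratic worst-case bounds.
So do $p$-adic methods \cite{DI82,ST05}, since the rational solution they
compute can consist of $n$ numbers with $n$ digits each.

In this paper, we address both restrictions with subquadratic bit
complexity.
Let $A$ be a regular ${\mathcal H}$-matrix of dimension $n=km$ and local
rank $k$, given by integers of $\tau$ bits.
We assume that a cluster of $j$ leaves is coupled to its complement by
$\Ord(j^\theta\log n)$ blocks, where $\theta=0$ for the format of
\cite{BOGO14}, $\theta=1/2$ for regular surface grids and $\theta=2/3$ for
regular volume grids.
For every fixed $\epsilon>0$, we give two Monte Carlo algorithms that
require
\begin{equation}\label{cost}
  \Ord\bigl(m^{1+\theta(\omega-1)}\, k^\omega\, \tau\, (n\tau)^\epsilon\bigr)
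\end{equation}
bit operations.
Here $\omega\in(2,3]$ is an admissible exponent for matrix multiplication,
e.g., $\omega=2.372$ \cite{ADVXXZ25}.

The first algorithm solves $Ax=z$ for a vector $z$ of $\tau$-bit integers
and returns floating point numbers with
\begin{equation}\label{componentwise}
  |\tilde x_i-x_i|\leq 2^{-\tau}|x_i| \qquad\text{for all } i
\end{equation}
(Theorem~\ref{th:solving}).
In particular, it finds all signs and all zeros, and a second run gives
the correctly rounded solution.
The second algorithm is a setup step for many right-hand sides
(Theorem~\ref{th:preparing}).
After it, each system can be solved with
\begin{equation}\label{inverse_equivalent}
  \|\tilde x-x\|\leq 2^{-\tau}\|A^{-1}\|\,\|z\|
\end{equation}
by $\Ord(m^{\max\{1,2\theta\}}k^2(n\tau)^\epsilon)$ floating point
operations with only logarithmically many guard digits.
Neither algorithm needs symmetry, definiteness or regular diagonal blocks.

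Guarantees of this kind are known for special classes of matrices, see the
survey \cite{DDHK08}.
For diagonally dominant matrices, componentwise bounds are studied in
\cite{GHNGYA25}, and (\ref{inverse_equivalent}) is the
``inverse-equivalent accuracy'' of \cite{YE17}.
We are not aware of a published subquadratic algorithm with either
guarantee for all regular matrices, even for five-point stencils.

Several of our tools are borrowed.
We use Storjohann's outer product formula for the inverse
\cite{ST15,BILAST23}, high-order lifting \cite{ST05,PAST12}, the sampling
argument of \cite{CL95,KAKLTA95}, and telescoping factorizations with
random sketches \cite{GIYOMA12,LEMA24}.
The principle that linear forms with short coefficients can detect only a
few digits at a few scales of a vector is familiar from \cite{FRTA87}.
Our task is to carry out exact elimination and to control cancellation
without ever writing down a Schur complement, since its entries alone
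would exceed the bound (\ref{cost}).

\section{Matrix structure and basic idea}

Let $m=2^\ell$ and $n=km\geq2$.
Bisecting $\{1,\ldots,n\}$ repeatedly gives a binary tree of intervals,
the \emph{clusters}, with $m$ leaves of size $k$.
We fix $\theta\in[0,1)$ and a constant $C_0$.

\begin{defi}[${\mathcal H}$-matrix]
\label{de:hmatrix}
Consider a partition of $\{1,\ldots,n\}^2$ into blocks $t\times s$, where
$t$ and $s$ are clusters.
A cluster \emph{cuts} $t\times s$ if $t\cup s$ meets both this cluster and
its complement.
Assume that every cluster with $j$ leaves cuts at most
$C_0(\ell+1)j^\theta$ blocks.

We call $A\in\bbbr^{n\times n}$ an \emph{${\mathcal H}$-matrix with
exponent $\theta$ and length $\tau\geq1$} if each block is given in the form
$A|_{t\times s}=L_{ts}R_{ts}^*$, where $L_{ts}$ and $R_{ts}$ have $k$
columns and integer entries of modulus at most $2^\tau$.
\end{defi}

Dense blocks between leaves are included, since one factor may be the
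identity.
In the format of \cite{BOGO14}, a cluster cuts two blocks for each of its
ancestors, so $\theta=0$.
For the standard admissibility condition on a regular grid of dimension
$\delta\geq2$, a cluster forms blocks with $\Ord(1)$ clusters of its level,
all within a distance proportional to its diameter.
A cluster with $j$ leaves then cuts $\Ord(1)$ blocks on each coarser level,
and $\Ord((j/j')^{1-1/\delta})$ blocks on the level whose clusters have
$j'\leq j$ leaves.
Summing up gives $\theta=1-1/\delta$.
The same count with $\delta=2$ applies to regular grids on surfaces.

We fix $\epsilon>0$, let $N:=n\tau$, and write $\Ost(f)$ for
$\Ord(fN^{C\epsilon})$ with an absolute constant $C$.
Hidden constant factors may depend on $\epsilon$, $\theta$, $\omega$ and
$C_0$.
Randomized steps are allowed to fail with probability $N^{-C'}$, where the
constant $C'$ can be prescribed.
There will be only $N^{\Ord(1)}$ such steps, so we may assume that all of
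them succeed.
We denote the Euclidean and spectral norms by $\|\cdot\|$ and the largest
modulus of an entry by $\|\cdot\|_{\max}$.
An integer matrix has \emph{size $(d,b)$} if it has at most $d$ rows, at
most $d$ columns and entries of modulus at most $2^b$.
Here we always require $d\geq2$, $b\geq\log_2 d$ and $db\leq N^{\Ord(1)}$.

Our algorithms work with a form of the problem that is preserved by
elimination:

\begin{defi}[Split system]
A \emph{split system of shape $(m,c,b)$}, with $m$ a power of two, is a
homogeneous linear system divided into $m$ \emph{pieces}.
Each piece is a matrix of size $(c,b)$ whose columns are labelled by the
unknowns occurring in it.
Clusters of pieces are defined by bisection.
The \emph{boundary} of a cluster consists of the unknowns that occur both
inside and outside of it, and we require that a cluster of $j$ pieces has
at most $cj^\theta$ boundary unknowns.
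\end{defi}

To put $Ax=z$ into this form, we treat $z$ as an unknown and denote the
leaves by $t_1,\ldots,t_m$.
For each block $t\times s$ and each leaf $t_i\subseteq s$, we introduce a
running sum $y_{ts,i}\in\bbbr^k$, and we write $y_{ts}$ for the last one.
Piece $i$ consists of the equations
\begin{align}\label{extended}
  y_{ts,i} &= y_{ts,i-1}+(R_{ts}|_{t_i})^* x|_{t_i}
     \quad\text{if } t_i\subseteq s, &
  \sum_{t\times s:\ t_i\subseteq t} L_{ts}|_{t_i}\, y_{ts} &= z|_{t_i},
\end{align}
where $y_{ts,i-1}$ is omitted for the first leaf of $s$.
Only blocks cut by a cluster contribute to its boundary, and each of them
contributes at most $3k$ unknowns: $y_{ts}$ and one running sum at either
end of the cluster.
A leaf cuts every block appearing in its piece, except for its own
diagonal block.
Hence (\ref{extended}) is a split system of shape $(m,c,b)$ with
\begin{align}\label{initial}
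  c &= \Theta(k\log N), & b &= \Theta(\tau+\log N),
\end{align}
and we are free to choose the constants large.

Eliminating the interior unknowns of a cluster leaves a subspace of
possible boundary values.
We represent such subspaces implicitly:

\begin{defi}[Description]
A \emph{description} of a subspace $W\subseteq\bbbr^T$ is an integer matrix
$E$, with columns labelled by $T$ and by further \emph{auxiliary}
unknowns, such that $W=\{y|_T : Ey=0\}$.
A description of a matrix $Z$ is a description of its graph
$\{(y,Zy)\}$, whose coordinates we call \emph{inputs} and \emph{outputs}.
\end{defi}

Assume that a cluster has $K$ boundary unknowns and that its minors have
$h$ bits.
An explicit Schur complement can take $K^2h$ bits.
We will instead construct a description of size $(5K,\Ord(h/K))$, and
operations with it will cost about $K^{\omega-1}h$.
This accounts for the exponent in (\ref{cost}).

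The second difficulty is cancellation.
We can afford only $\Ord(h)$ digits of each boundary value, and an interior
component may be far smaller than the resulting errors.
We therefore also keep a random sample of interior unknowns in the reduced
system.
On average, at least half of the remaining components are linear
combinations of sampled components that are not larger than they are, and
these can be evaluated safely.

We rely on four known facts.
In the first three, $E$ and $M$ have size $(d,b)$, $M$ is regular, and the
cost is $\Ord(d^\omega b)$ bit operations up to logarithmic factors.
Smaller square matrices are padded by an identity.

\begin{description}
\item[(F1) Echelon form.]
Fix an order of the columns of $E$.
The non-pivot columns of the reduced row echelon form are called
\emph{free}.
They form a set $F$ such that restriction maps $\ker E$ bijectively onto
$\bbbr^F$, and
\begin{equation}\label{echelon}
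  y_j=\sum_{f\in F}\gamma_{jf}y_f \qquad\text{for all } y\in\ker E,
\end{equation}
where $\gamma_{jf}=0$ if $f$ precedes $j$.
The coefficients are quotients of minors, so Hadamard's bound gives
$|\gamma_{jf}|\leq2^{2db}$.
We can find $F$ and the positions of the non-zero $\gamma_{jf}$ by fast
elimination \cite{KE85} modulo a random prime with $\Ord(\log N)$ bits.
The result is correct unless the prime divides one of at most $d^2+1$
non-zero minors.
\item[(F2) Dense systems.]
If $y$ is an integer vector with entries of $\Ord(db)$ bits, the rational
vector $M^{-1}y$ can be computed exactly \cite{ST05,BILAST19}.
\item[(F3) Outer product formula.]
A Las Vegas algorithm \cite{BILAST23} computes positive integers
$\sigma_1,\ldots,\sigma_d$ with $\sigma_{j+1}\mid\sigma_j$ and
$\prod_j\sigma_j=|\det M|$, and vectors
$u_j,v_j\in\{0,\ldots,\sigma_j-1\}^d$, such that
$M^{-1}-\sum_j v_ju_j^*/\sigma_j$ is an integer matrix.
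\item[(F4) Sketches.]
Fix a subspace of dimension at most $r$.
A matrix $\Omega$ with independent random signs as entries and a
sufficiently large multiple of $r+\log N$ rows satisfies
$\|\Omega y\|\geq\|y\|$ for all $y$ in this subspace, with the required
probability \cite[Theorem~5.39]{VE12}.
\end{description}

Applying (F1) to $E$ and $E^*$, we can delete dependent auxiliary columns
and dependent rows from a description without changing the subspace.
For a description of a matrix $Z$, this leaves $(E_1\ E_2)$, where $E_2$
belongs to the inputs and $E_1$ is square and regular.
Then $Z$ is a submatrix of $-E_1^{-1}E_2$, and therefore
\begin{equation}\label{corner}
  Z \text{ is a submatrix of } M^{-1}, \qquad
  M=\begin{pmatrix} E_1 & E_2\\ & I\end{pmatrix}
  \text{ of size } (d,b).
\end{equation}

\section{Computing with descriptions}

Let $M$ be regular of size $(d,b)$, and let $G$ be a submatrix of $M^{-1}$.
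The outer product formula determines $G$ only up to an integer matrix,
whose entries can have about $db$ bits even if $G$ is small.
We first rearrange the formula so that the missing part becomes short.

We restrict the vectors $v_j$ and $u_j$ of (F3) to the rows and columns of
$G$, respectively.
For $1\leq K\leq d$, we let
\begin{align*}
  \beta &:= \lceil 2db/K\rceil, &
  X &:= 2^\beta, &
  \sigma &:= \sigma_{K+1}, &
  \lambda_j &:= 1+\lfloor\log_X\sigma_j\rfloor,
\end{align*}
with $\sigma_{d+1}:=1$.
Due to $|\det M|\leq X^K$, we have $\sigma\leq X$ and
$\sum_{j\leq K}\lambda_j\leq2K$.
For $0\leq l<\lambda_j$, let $u_{jl}$, $v_{jl}$ and $\sigma_{jl}$ be the
coefficients of $X^l$ in the base-$X$ expansions of $u_j$, $v_j$ and
$\sigma_j$.
Let $f_{j1},f_{j2},\ldots$ be the base-$X$ digits of $v_j/\sigma_j$ after
the point.
The componentwise fractional part of $X^lv_j/\sigma_j$ is
\begin{equation}\label{fractional}
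  \varphi_{jl} := X^l v_j/\sigma_j-\sum_{i=1}^l X^{l-i}f_{ji},
  \qquad\text{and we define}\qquad
  H := \sum_{j\leq K}\sum_{l<\lambda_j}\varphi_{jl}u_{jl}^*.
\end{equation}

\begin{lemm}[Bounded blocks]
\label{le:bounded}
Assume $\|G\|_{\max}\leq2^b$.
Then $R:=\sigma(G-H)$ is an integer matrix with entries of $\Ord(\beta)$
bits, and $R$ and the digits with $l<\lambda_j$, $j\leq K$, can be computed
in $\Ost(d^\omega\beta)$ bit operations.
Moreover, $G$ can be approximated with entrywise error $2^{-b}$ in
$\Ost(d^\omega b)$ bit operations.
\end{lemm}
\begin{proof}
By (\ref{fractional}), $H$ differs from $\sum_{j\leq K}v_ju_j^*/\sigma_j$
by an integer matrix.
All $\sigma_j$ with $j>K$ divide $\sigma$, so $R$ is integral, and
$\|R\|_{\max}\leq X(2^b+2KX)=2^{\Ord(\beta)}$.

Fast division gives the digits in $\Ost(dK\beta)$ operations.
It suffices to compute $R$ modulo a sufficiently large number with
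$\Ord(\beta)$ bits, and we choose a power of a small prime not dividing
$\det M$.
Modulo this number, Newton's iteration gives $M^{-1}$, the recurrence
$\varphi_{jl}=X\varphi_{j,l-1}-f_{jl}$ starting at $v_j/\sigma_j$ gives
the vectors $\varphi_{jl}$, and one matrix product with inner dimension at
most $2K$ gives $H$.

For the last claim, we take $K=d$, so that $\beta=\Ord(b)$ and $G=R+H$.
Computing a constant number of further digits of $v_j/\sigma_j$ provides
$\Ord(b)$ leading bits of all $\varphi_{jl}$, and one more matrix product
approximates $H$.
\end{proof}

The next lemma takes the place of the Schur complement.
It reduces the dimension of a description and increases the product of
dimension and bit length only by a constant factor.

\begin{lemm}[Compressing]
\label{le:compressing}
Let $W\subseteq\bbbr^T$ have a given description of size $(d,b)$, and let
$\max\{1,|T|\}\leq K\leq d$.
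In $\Ost(d^{\omega+1}b/K)$ bit operations, we can compute a description of
$W$ of size $(5K,\Ord(db/K))$ in which the coordinates in $T$ determine the
auxiliary unknowns.
\end{lemm}
\begin{proof}
We may assume that the auxiliary columns of the description $E$ are
independent.
Let $\Pi$ be the restriction to $T$.
Then $M:=E^*E+\Pi^*\Pi$ is positive definite and of size $(d,\Ord(b))$.
For $G:=\Pi M^{-1}\Pi^*$, the inequality $\Pi^*\Pi\preceq M$ implies
$G^2\preceq G$, so $\|G\|\leq1$.

We claim $W=\{y : Gy=y\}$.
If $Ew=0$ and $y=\Pi w$, we have $Mw=\Pi^*y$ and therefore $Gy=y$.
Conversely, let $Gy=y$ and $w:=M^{-1}\Pi^*y$.
Then $\Pi w=y$ and $E^*Ew=Mw-\Pi^*y=0$, so $y\in W$.

We apply Lemma~\ref{le:bounded} to $G$ and introduce auxiliary unknowns
$\xi_{jl}$ and $\zeta_{jl}$ for $j\leq K$ and $0\leq l<\lambda_j$, subject to
\begin{align*}
  \xi_{jl} &= u_{jl}^*y+X\xi_{j,l+1}, &
  \zeta_{jl} &= X\zeta_{j,l-1}\quad(l\geq1), &
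  \sum_l\sigma_{jl}\zeta_{jl} &= \xi_{j0},
\end{align*}
where $\xi_{j,\lambda_j}:=0$.
For every $y$, these equations have the unique solution
$\xi_{jl}=\sum_{i\geq l}X^{i-l}u_{ji}^*y$ and
$\zeta_{jl}=X^l\xi_{j0}/\sigma_j$.
Using (\ref{fractional}), we obtain
\begin{equation*}
  \sum_l\varphi_{jl}u_{jl}^*y
  = \frac{v_j}{\sigma_j}\xi_{j0}-\sum_{l\geq1}f_{jl}\xi_{jl}
  = \sum_l v_{jl}\zeta_{jl}-\sum_{l\geq1}f_{jl}\xi_{jl}.
\end{equation*}
Hence $Gy=y$ is equivalent to
\begin{equation*}
  \sigma y = Ry+\sigma\sum_{j\leq K}
     \Bigl(\sum_l v_{jl}\zeta_{jl}-\sum_{l\geq1}f_{jl}\xi_{jl}\Bigr).
\end{equation*}
Altogether we have at most $5K$ equations and unknowns, and all
coefficients are integers with $\Ord(db/K)$ bits.
\end{proof}

For the inverse, we also need the leading digits of matrices whose norm
may be exponentially large.

\begin{lemm}[Approximating]
\label{le:approximating}
Given a description of size $(d,b)$ of a matrix $Z$, we can compute a
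floating point matrix $\widetilde Z$ with
$\|\widetilde Z-Z\|\leq2^{1-b}\max\{1,\|Z\|\}$ in $\Ost(d^\omega b)$ bit
operations.
\end{lemm}
\begin{proof}
Let $M$ be as in (\ref{corner}).
For a random sign vector $g$, flipping the sign that multiplies a largest
entry of $Z$ shows $\|Zg\|_{\max}\geq\|Z\|_{\max}$ with probability at least
$1/2$.
Therefore $\Ord(\log N)$ applications of (F2) give a number $\mu$ with
$\|Z\|_{\max}\leq\mu\leq d\|Z\|_{\max}$.

Let $a:=d2^b$, and let $Y$ be a prime power coprime to $\det M$ with
$4da\leq Y\leq2^{\Ord(b)}$.
Let $e\geq0$ be maximal with $2^{b+1}d^2Y^e\leq\mu$, and let $e:=0$ if there
is no such integer.
Following \cite{PAST12}, we construct integer matrices with
\begin{align}\label{lifting}
  MC+Y^eR &= I, & \|C\|_{\max} &\leq Y^e, & \|R\|_{\max} &\leq a.
\end{align}
For the exponent zero, we take $C=0$ and $R=I$.
Given a solution for an exponent $i$, let $(C',R',i')$ be either $(C,R,i)$
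or $(C+Y^iCR,R^2,2i)$.
In both cases, we have $MC'+Y^{i'}R'=I$ with
$\|C'\|_{\max}\leq(1+da)Y^{i'}$ and $\|R'\|_{\max}\leq da^2$.
We choose $D\equiv M^{-1}R'$ modulo $Y$ with $\|D\|_{\max}\leq Y/2$.
Then $C'+Y^{i'}D$ and $(R'-MD)/Y$ satisfy (\ref{lifting}) for the exponent
$i'+1$.
The steps $i\mapsto i+1$ and $i\mapsto2i+1$ reach $e=\Ord(d)$ in
$\Ord(\log d)$ stages.
We compute only $R$, so each stage costs $\Ost(d^\omega b)$.

Let $G$ be the submatrix of $M^{-1}R=Y^{-e}(M^{-1}-C)$ in the position of
$Z$.
Our choice of $e$ gives $\|G\|_{\max}\leq2^{\Ord(b)}$, and $G$ is a
submatrix of the inverse of
$\bigl(\begin{smallmatrix}M&-R\\&I\end{smallmatrix}\bigr)$.
Lemma~\ref{le:bounded}, with $b$ enlarged by a constant factor, provides
$\widetilde G$ with entrywise error $2^{-b}/d$.
If $e=0$, we have $G=Z$ and are done.
Otherwise
\begin{equation*}
  \|Y^e\widetilde G-Z\| \leq 2dY^e \leq 2^{-b}\mu/d \leq 2^{-b}\|Z\|,
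\end{equation*}
and we evaluate $Y^e\widetilde G$ with mantissas of $\Ord(b)$ bits.
\end{proof}

The components of a solution can have many different orders of magnitude.
One application of (F2) for each of them would be too expensive, so we
treat them together.

\begin{lemm}[Multiplying]
\label{le:multiplying}
Let $Z$ have a given description of size $(d,b)$.
Let $(J_a)$ be disjoint sets of rows, let $(F_a)$ be disjoint sets of
columns, and let $y_a$ be integer vectors indexed by $F_a$ with entries of
$\Ord(db)$ bits.
All products $Z|_{J_a\times F_a}y_a$ can be computed exactly in a total of
$\Ost(d^\omega b)$ bit operations.
\end{lemm}
\begin{proof}
We discard products with an empty index set, give the others the weight
$|J_a|+|F_a|$, and let $q:=\lceil N^\epsilon\rceil$.
A \emph{task with parameter $s$} consists of products of total weight at
most $s$ and a description of size $(\Ord(s),\Theta(db/s))$ of a matrix
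containing their blocks.
We start with one task with $s=d$.

In a task, fewer than $q$ products have a weight above $s/q$, and we
compute them by (\ref{corner}) and (F2).
The others are packed greedily into at most $2q+1$ packs of weight at most
$s/q$.
For each pack, we set all inputs outside of it to zero and declare all
outputs outside of it auxiliary.
This describes the submatrix belonging to the pack, and
Lemma~\ref{le:compressing} with $K=\lfloor s/q\rfloor$ turns it into a task
with parameter $K$.

The recursion has bounded depth, so the constants in the sizes stay
bounded.
A task costs $\Ost(s^{\omega-1}db)$, not counting its subtasks.
At depth $i$ there are $\Ord(q^i)$ tasks with $s\leq d/q^i$, and
$\omega\geq2$ gives the claim.
\end{proof}

Now let $x\in\ker E$, and let $S$ be a set of coordinates.
We say that a coordinate $j$ is \emph{dominated by $S$} if, as a linear
form on $\ker E$, it is a linear combination of the coordinates $s\in S$
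with $|x_s|\leq|x_j|$.

\begin{lemm}[Evaluating]
\label{le:evaluating}
Let $E$ have size $(d,b)$, let $x\in\ker E$ and $p:=8db$.
Assume that we know floating point numbers $\tilde x_s$ with $\Ord(p)$-bit
mantissas and $|\tilde x_s-x_s|\leq2^{-p}|x_s|$ for all $s\in S$, and that
their exponents have $\Ord(\log N)$ bits.
In $\Ost(d^\omega b)$ bit operations, we can find a set of \emph{accepted}
coordinates that contains all coordinates dominated by $S$, and compute
$x_j$ with relative error at most $2^{-db}$ for every accepted $j$.
\end{lemm}
\begin{proof}
We order the columns so that those in $S$ come last, sorted by decreasing
$|\tilde x_s|$, and apply (F1).
The \emph{support} of $j$ is the set of all $f\in F$ with
$\gamma_{jf}\neq0$.
By (\ref{echelon}), the free coordinates in a final segment of our order
span all coordinates of this segment.
Since the free coordinates are independent, every $j$ in the span of the
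segment has its support in the segment.

We accept the elements of $S$ and reject every $j$ whose support is not
contained in $S$.
For each remaining $j$, let $\mu_j$ be the maximum of $|\tilde x_f|$ over
its support, or zero if the support is empty.
A dominated $j$ lies in the span of the final segment
$\{s\in S : |\tilde x_s|\leq2|x_j|\}$, so it has not been rejected and
satisfies
\begin{equation}\label{dominated}
  \mu_j\leq2|x_j|.
\end{equation}
If $\mu_j=0$, we have $x_j=0$ and accept $j$.
The other coordinates are sorted into the sets
\begin{align*}
  F_a &:= \{f\in F\cap S : 2^{ap}\leq|\tilde x_f|<2^{(a+1)p}\}, &
  J_a &:= \{j : 2^{ap}\leq\mu_j<2^{(a+1)p}\}
\end{align*}
for integers $a$, and for $j\in J_a$ we compute
\begin{equation*}
  \hat x_j := \sum_{f\in F_a\cup F_{a-1}}\gamma_{jf}\tilde x_f.
\end{equation*}
The matrix $E$ describes $(\gamma_{jf})_{j\notin F,f\in F}$, and the values
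in one set $F_a$ are integers with $\Ord(p)$ bits times a common power of
two.
Two applications of Lemma~\ref{le:multiplying} therefore give all
$\hat x_j$ exactly.

For $f$ in the support of $j$, we have
$|\tilde x_f-x_f|\leq2^{1-p}\mu_j$, and if $f$ has been omitted from the
sum, also $|\tilde x_f|\leq2^{-p}\mu_j$.
This yields
\begin{equation*}
  |\hat x_j-x_j| \leq 3d\,2^{2db}\,2^{-p}\mu_j \leq 2^{-db-4}\mu_j.
\end{equation*}
We accept $j$ if $|\hat x_j|\geq\mu_j/4$.
By (\ref{dominated}), every dominated $j$ passes this test.
Every $j$ that passes it satisfies $|x_j|\geq\mu_j/8$, so $\hat x_j$ has a
relative error of at most $2^{-db-1}$, and we can round it to $\Ord(db)$
bits.
\end{proof}

The last ingredient is the sampling argument of \cite{CL95,KAKLTA95}.

\begin{lemm}[Sampling]
\label{le:sampling}
Let $\dim\ker E\leq r$ and $x\in\ker E$.
If $S$ consists of $2r$ independent uniform samples from a non-empty set
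$J$ of coordinates, the expected number of elements of $J$ not dominated
by $S$ is at most $|J|/2$.
\end{lemm}
\begin{proof}
We draw $2r+1$ samples and sort them by increasing $|x_j|$.
At most $r$ of them lie outside the span of their predecessors, and each
of the others is dominated by the remaining samples.
By symmetry, the last sample drawn fails to be dominated by the first
$2r$ with probability at most $r/(2r+1)$.
\end{proof}

\section{Algorithm and complexity}

Both algorithms use the same coarsening step.
Consider a split system of shape $(m,c,b)$ with $m>1$.
Let $q$ be the smallest power of two with $q\geq\min\{m,N^\epsilon\}$.
We call the clusters of $q$ pieces \emph{groups} and let
$r:=\lceil cq^\theta\rceil+1$.
The equations of a group form a matrix of size $(qc,b)$, and its boundary
has at most $r-1$ elements.

In each group, possibly after adding $\Ord(qc)$ equations and unknowns with
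coefficients $0$ and $\pm1$, we retain the boundary and $\Ord(r)$ further
unknowns, and declare the others auxiliary.
Lemma~\ref{le:compressing} with $d=\Theta(qc)$ and $K=\Theta(r)$ turns the
group into a single piece.
The new auxiliary unknowns are determined by the retained ones, and
boundaries do not change.
We obtain a \emph{coarse system} of shape
\begin{align*}
  m' &= m/q, & c' &= \Theta(q^\theta c), & b' &= \Theta(q^{1-\theta}b).
\end{align*}
Enlarging the constants, we can ensure $c'\geq c$, $b'\geq b$ and
$c'b'\geq8qcb$.
A direct calculation shows that the quantities
\begin{equation}\label{invariant}
  mcb \qquad\text{and}\qquad
  \Phi := m^{1+\theta(\omega-1)}c^\omega b
\end{equation}
change only by constant factors.
We reach $m=1$ after at most $\lceil1/\epsilon\rceil$ steps, so these
factors remain bounded.
One step costs $\Ost(mc^\omega b)\leq\Ost(\Phi)$ bit operations, and so
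does an application of Lemma~\ref{le:approximating} or
Lemma~\ref{le:evaluating} to every group.
By (\ref{initial}), a total cost of $\Ost(\Phi)$ gives (\ref{cost}) once
$\epsilon$ is divided by an absolute constant.

For a single right-hand side, we replace $z$ in (\ref{extended}) by $zx_0$,
where $z$ is now the given vector and $x_0$ is a new unknown.
The solutions form a line, and we are looking for the one with $x_0=1$.
The algorithm is given in Figure~\ref{fi:solve}.

\begin{figure}[ht]
\begin{tabbing}
\quad\=\quad\=\quad\=\quad\=\kill
{\bf procedure} solve(system);\\
\> {\bf if} $m=1$ {\bf then} use (F1) and (F2)\\
\> {\bf else begin}\\
\> \> {\bf for} all groups $g$ {\bf do} $J_g\gets$ all unknowns of $g$\\
\> \> {\bf repeat} $\Ord(\log N)$ {\bf times}\\
\> \> \> {\bf for} all groups $g$ {\bf do}\\
\> \> \> \> $S_g\gets$ $2r$ random samples from $J_g$
            (none if $J_g=\emptyset$)\\
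\> \> \> \> Compress $g$, retaining its boundary, $S_g$ and, if present,
            $x_0$\\
\> \> \> solve(coarse system)\\
\> \> \> {\bf for} all groups $g$ {\bf do}\\
\> \> \> \> Apply Lemma~\ref{le:evaluating} to $S_g$ and remove the
            accepted unknowns from $J_g$\\
\> {\bf end}
\end{tabbing}
\caption{Componentwise solver: The set $J_g$ contains the unknowns of the
  group $g$ for which no accurate value has been found yet.}
\label{fi:solve}
\end{figure}

\begin{theo}[Solving]
\label{th:solving}
Let $A$ be a regular ${\mathcal H}$-matrix with exponent $\theta$ and length
$\tau$, and let $z$ be an integer vector with $\|z\|_{\max}\leq2^\tau$.
With probability at least $1-1/N$, the algorithm in Figure~\ref{fi:solve}
computes floating point numbers satisfying (\ref{componentwise}) for
$x=A^{-1}z$.
The number of bit operations is bounded by (\ref{cost}).
\end{theo}
\begin{proof}
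Consider a split system of shape $(m,c,b)$ whose solutions form a line
containing a vector with $x_0=1$.
We prove by induction that the algorithm finds all components of this
vector with relative error at most $2^{-cb}$, using mantissas of $\Ord(cb)$
bits.
Exponents of $\Ord(\log N)$ bits suffice by Cramer's rule.
For $m=1$, we regard $x_0$ as the only input and get the exact solution from
(\ref{corner}) and (F2).

Let $m>1$.
A solution of the equations of one group that vanishes on its boundary can
be extended by zero to a solution of the entire system.
These solutions form a space of dimension at most one, so all solutions of
the group form a space of dimension at most $r$.

Groups share only boundary unknowns.
The solutions of the coarse system are therefore exactly the restrictions
of the original solutions to the retained unknowns, each with a unique
extension to the new auxiliary unknowns.
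Since $x_0$ is retained, the induction hypothesis applies and gives the
components in $S_g$ with relative error at most
$2^{-c'b'}\leq2^{-8qcb}$.
By Lemma~\ref{le:evaluating} with $d=qc$, all accepted values have a
relative error of at most $2^{-qcb}$, and we can shorten them to
$\Ord(cb)$ bits.

By Lemma~\ref{le:sampling}, each round reduces the expected size of $J_g$ by
at least one half.
There are $N^{\Ord(1)}$ unknowns, so Markov's inequality shows that all
$J_g$ are empty after $\Ord(\log N)$ rounds with the required probability.
This completes the induction.

Each call makes $\Ord(\log N)$ recursive calls and the depth is bounded, so
there are $(\log N)^{\Ord(1)}$ calls in total.
By (\ref{invariant}), each of them performs $\Ost(\Phi)$ bit operations
outside of its recursive calls.
\end{proof}

\begin{coro}[Rounding]
Consider a binary floating point format whose numbers are multiples of
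$2^{-\tau}$ in $[-2^\tau,2^\tau]$.
Under the assumptions of Theorem~\ref{th:solving}, and with the same bounds
for cost and probability, we can round every $x_i$ to the nearest number of
this format and detect all ties.
\end{coro}
\begin{proof}
The midpoints between neighbouring numbers are multiples of $2^{-\tau-1}$.
We compute $\tilde x$ with relative error $2^{-2\tau-4}$ and let $\rho_i$ be
a midpoint closest to $\tilde x_i$.
Then $x_i$ and $\tilde x_i$ lie on the same side of all other midpoints.
For each $i$, we add the equation $w_i=2^{\tau+1}(x_i-\rho_ix_0)$ to the
piece containing $x_i$.
This changes $c$ and $b$ only by constant factors, and a second run
determines whether $w_i$ is negative, zero or positive.
\end{proof}

Let us now turn to the inverse.
We consider split systems in which each piece has \emph{inputs} and
\emph{outputs} that occur in no other piece, and in which every choice of
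the inputs extends to exactly one solution.
The matrix $Z$ mapping inputs to outputs is called the \emph{transfer
matrix}.
For (\ref{extended}) with inputs $z$ and outputs $x$, we have $Z=A^{-1}$.

We split $Z$ into blocks $Z_{gh}$ according to the groups.
Using only the equations of a group $g$, we define
\begin{align*}
  {\mathcal U}_g &:= \{\text{outputs of solutions with zero inputs}\},\\
  {\mathcal N}_g &:= \{\text{inputs of solutions with zero boundary values}\},
  & {\mathcal V}_g &:= {\mathcal N}_g^\perp.
\end{align*}
A solution of the group with zero boundary values extends by zero to a
solution of the entire system.
If its inputs vanish as well, it is zero, and this implies
$\dim{\mathcal U}_g\leq r$.
The same extension shows that ${\mathcal N}_g$ is the kernel of the map
taking an input supported in $g$ to the values of the global solution on
the boundary of $g$, so $\dim{\mathcal V}_g\leq r$.
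For $g\neq h$, it also follows that
\begin{align}\label{ranges}
  \operatorname{range} Z_{gh} &\subseteq {\mathcal U}_g, &
  \operatorname{range} Z_{gh}^* &\subseteq {\mathcal V}_h.
\end{align}
Since $r\geq c\geq\log N$, (F4) provides sign matrices $\Omega_g$ and
$\Psi_g$ with $\Ord(r)$ rows that do not shorten the vectors of
${\mathcal U}_g$ and ${\mathcal V}_g$, respectively.
We define $U_gw$ as the minimizer of $\|\Omega_gy-w\|$ over
$y\in{\mathcal U}_g$, and $V_gw$ as the minimizer of $\|\Psi_gy-w\|$ over
$y\in{\mathcal V}_g$.
Then $\|U_g\|\leq1$ and $\|V_g\|\leq1$, the matrix $U_g\Omega_g$ is the
identity on ${\mathcal U}_g$, and $V_g\Psi_g$ is the identity on
${\mathcal V}_g$.
Collecting these matrices in block diagonal matrices, we get
\begin{align}\label{telescope}
  Z &= D+UZ'V^*, & Z' &:= \Omega Z\Psi^*,
\end{align}
where $D$ is block diagonal due to (\ref{ranges}).
Although $Z_{gg}$ depends on the entire system, the diagonal block $D_g$
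does not:

\begin{lemm}[Local factors]
\label{le:local}
Descriptions of $U_g$, $V_g$ and $D_g$ of size $(\Ord(qc),b)$ can be
assembled from the equations of $g$ and the matrices $\Omega_g$ and
$\Psi_g$.
\end{lemm}
\begin{proof}
We can combine linear conditions by stacking their equations, and project
by declaring unknowns auxiliary.
If $E$ describes $W$, the orthogonal complement consists of all $w$ such
that $(w,0)=E^*y$ for some $y$.
Up to signs and the order of coordinates, the complement of the graph of a
matrix is the graph of its transpose.
A bounded number of these operations leads to a size of $(\Ord(qc),b)$.

This covers ${\mathcal U}_g$, ${\mathcal V}_g$ and their complements.
The equation $y=U_gw$ is equivalent to $y\in{\mathcal U}_g$ and
$\Omega_g^*(\Omega_gy-w)\in{\mathcal U}_g^\perp$, and $V_g$ is treated in the
same way.
We thus also have descriptions of $P:=U_g\Omega_g$ and $Q:=\Psi_g^*V_g^*$.
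By (\ref{telescope}),
\begin{equation*}
  D_g w = Z_{gg}(I-Q)w+(I-P)Z_{gg}Qw.
\end{equation*}
Since $Q^*$ is the identity on ${\mathcal V}_g$, we have
$(I-Q)w\in{\mathcal N}_g$.
The first term is therefore the output of the unique solution of the group
with input $(I-Q)w$ and zero boundary values.
In the second term, we may replace $Z_{gg}Qw$ by the output of any solution
of the group with input $Qw$, because the difference lies in
${\mathcal U}_g$ and is annihilated by $I-P$.
Both terms are now expressed by local linear conditions.
\end{proof}

The matrix $Z'$ is the transfer matrix of a coarse system, which leads to
the algorithm in Figure~\ref{fi:setup}.

\begin{figure}[ht]
\begin{tabbing}
\quad\=\quad\=\quad\=\kill
{\bf procedure} setup(system);\\
\> {\bf if} $m=1$ {\bf then} approximate $Z$ by
   Lemma~\ref{le:approximating}\\
\> {\bf else begin}\\
\> \> {\bf for} all groups $g$ with inputs $z_g$ and outputs $x_g$ {\bf do}\\
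\> \> \> Draw $\Omega_g$ and $\Psi_g$\\
\> \> \> Approximate $U_g$, $V_g$ and $D_g$ by Lemmas~\ref{le:local}
         and~\ref{le:approximating}\\
\> \> \> Add the equations $z_g=\Psi_g^*z_g'$ and $x_g'=\Omega_gx_g$\\
\> \> \> Compress $g$, retaining its boundary, the inputs $z_g'$ and the
         outputs $x_g'$\\
\> \> setup(coarse system)\\
\> {\bf end}
\end{tabbing}
\caption{Construction of the inverse: The coarse systems are exact, and
  only the stored factors are rounded.}
\label{fi:setup}
\end{figure}

\begin{theo}[Preparing]
\label{th:preparing}
Let $A$ be a regular ${\mathcal H}$-matrix with exponent $\theta$ and length
$\tau$.
Within the bound (\ref{cost}), and with probability at least $1-1/N$, the
algorithm in Figure~\ref{fi:setup} computes a factorized matrix $B$ with
\begin{equation*}
  \|B-A^{-1}\|\leq2^{-\tau}\|A^{-1}\|.
\end{equation*}
It is represented by $\Ord(m^{\max\{1,2\theta\}}k^2N^\epsilon)$ floating
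point numbers with mantissas of $\tau+\Ord(\log N)$ bits and exponents of
$\Ord(\log N)$ bits.
Evaluating $Bz$ with this mantissa length takes a proportional number of
floating point operations and, in the absence of overflow and underflow,
gives a result satisfying (\ref{inverse_equivalent}).
\end{theo}
\begin{proof}
There is a bounded number $\nu$ of coarsening steps, and each level costs
$\Ost(\Phi)$.
Let $Z_0=A^{-1},Z_1,\ldots,Z_\nu$ be the transfer matrices and
$D_\nu:=Z_\nu$.
With subscripts now denoting levels, (\ref{telescope}) gives
\begin{equation}\label{representation}
  A^{-1}=D_0+U_0\bigl(D_1+U_1(\cdots D_\nu\cdots)V_1^*\bigr)V_0^*.
\end{equation}
If level $i$ has shape $(m_i,c_i,b_i)$, its factors have
$\Ost(m_ic_i^2)$ entries.
Due to $c_i=\Ord(c(m/m_i)^\theta)$, this is
$\Ost(c^2m^{\max\{1,2\theta\}})$.

The sign matrices have norm $N^{\Ord(1)}$, and therefore
\begin{align*}
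  \|U_i\|,\|V_i\| &\leq 1, &
  \|Z_i\|,\|D_i\| &\leq N^{\Ord(1)}\|A^{-1}\|,
\end{align*}
where we have used $\|D_i\|\leq\|Z_i\|+\|Z_{i+1}\|$ for $i<\nu$.
We also have $\|A^{-1}\|\geq1/\|A\|\geq2^{-2\tau}/(nk)$.
Let $\eta:=2^{-\tau}N^{-C}$ with a constant $C$ to be chosen.
If the constant for $b$ in (\ref{initial}) is large enough,
Lemma~\ref{le:approximating} and rounding to $\tau+\Ord(\log N)$ bits give
$U_i$ and $V_i$ with error at most $\eta$, and $D_i$ with error at most
$\eta\|A^{-1}\|$.
We define $B$ by inserting these approximations into
(\ref{representation}).

This expression expands into a bounded number of products, each with a
bounded number of factors and exactly one factor $D_i$.
Hence $\|B-A^{-1}\|\leq N^{\Ord(1)}\eta\|A^{-1}\|$, with an exponent that
does not depend on $C$.
Evaluating (\ref{representation}) from right to left with unit roundoff
$\eta$ amounts to perturbing each factor of these products by at most
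$N^{\Ord(1)}\eta$ times its norm.
This adds an error of $N^{\Ord(1)}\eta\|A^{-1}\|\,\|z\|$, and both estimates
follow for large $C$.
\end{proof}

For $\omega=2.372$, the exponent $1+\theta(\omega-1)$ in (\ref{cost}) is
below $1.69$ for $\theta=1/2$ and below $1.92$ for $\theta=2/3$.
For $\theta=0$, the bound is $nk^{\omega-1}\tau$ up to the factor
$N^\epsilon$.
This class contains $m$ independent dense systems of dimension $k$, so a
smaller power of $k$ would improve on (F2) for the task of approximating
solutions of dense systems.

\begin{rema}[Generalization and limits]
Definition~\ref{de:hmatrix} has been used only to construct a split system
and to bound $\|A\|$.
The results therefore carry over to other formats that lead to split
systems, such as banded matrices and stencils on regular grids with
arbitrary integer coefficients.

The accuracy statements refer to the matrix defined by the stored factors,
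not to an integral operator it may approximate.
Floating point data have to be scaled to integers, so the range of their
exponents counts towards $\tau$.
The bound (\ref{cost}) is subquadratic only if $\omega<3$ on surfaces and
$\omega<5/2$ in volumes, and we do not claim that it is optimal in these
cases.
The constants grow quickly as $\epsilon$ decreases, and the algorithms have
not been implemented.
\end{rema}

\end{document}
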